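# A Characterization of Fair Multi-Class Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

The form of the optimal fair multi-class classifier is now well understood, but it has not been known for which models the accuracy-fairness frontier can be reached from data. We answer two questions for every hypothesis class: (i) *when can an attribute-blind learner reach the frontier*, and (ii) *how many samples does it need*? For demographic parity, equal opportunity and equalized odds, the sample complexity is, up to logarithmic factors,
$$
\frac{d_{DS}}{\epsilon}+\frac{d_N}{\epsilon^2}+\frac{d_V}{\omega\epsilon^2},
$$
regardless of the number of classes. The first two terms are the cost of unconstrained learning. In the third, $d_V$ is the largest VC dimension of the decision regions of a single class, and $\omega$ is the mass of the smallest protected subpopulation. For accuracy equality, the graph dimension determines the answer. Fairness can therefore make a learnable model unlearnable, and different criteria do so for different models. The optimal learner combines in-processing with a new randomized post-processing step, and in-processing alone provably fails. We also determine which criteria become learnable when the attribute is available at prediction time.

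## 1 Introduction

Group fairness asks a classifier to treat subpopulations alike, as measured by demographic parity (DP; Dwork et al., 2012), equal opportunity (EOP), equalized odds (EO; Hardt et al., 2016), or overall accuracy equality (OAE). Once a model class and a criterion are fixed, the least error available at each level of disparity traces out the *accuracy-fairness frontier*. Fair learning aims to reach this frontier from a finite sample.

Zhang et al. (2026) described the optimal attribute-blind fair classifier for multi-class problems and gave in-processing and post-processing methods that approach it. Their guarantees rest on sufficient conditions: finitely many classes, together with either bounded pseudo-dimension or accurate estimates of conditional probabilities. This leaves open *which property of a model makes its frontier learnable, and at what cost*.

With two classes, finite VC dimension gives uniform convergence of errors and disparities, so every learnable model is fairly learnable. With many classes this argument breaks down, because optimal learners do not rely on uniform convergence (Daniely & Shalev-Shwartz, 2014; Brukhim et al., 2022). They imitate the best hypothesis where it is correct and may behave arbitrarily elsewhere. A fairness constraint also depends on where the errors fall.

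We show that this difference is a real obstruction and determine its size. Our contributions are:

- **Sample complexity.** We give bounds for all four criteria that match, up to logarithmic factors, for every hypothesis class (Theorem 4.1).
- **A strict hierarchy.** Unconstrained learning, learning under DP, EOP or EO, and learning under OAE are successively harder. With $m$ classes and fixed tolerances, fairness costs a factor $O(\log m)$, and linear classifiers attain this factor (Corollaries 4.2 and 4.4).
- **An optimal learner.** It combines in-processing and post-processing. No learner that returns a mixture of the given hypotheses can replace it (Section 5).
- **The value of the attribute.** Seeing the attribute at prediction time removes the obstruction for EOP and OAE, but not for DP and EO (Theorem 6.1).

## 2 Related Work

**Fair learning over a hypothesis class.** Woodworth et al. (2017) and Agarwal et al. (2018) give uniform convergence guarantees for binary problems. Our benchmark, the best fair mixture of hypotheses, is that of Agarwal et al. Woodworth et al. show that post-processing alone can be far from optimal, and they combine constrained training with an attribute-aware correction. Balcan et al. (2019) use the Natarajan dimension to bound the generalization error of envy-free classifiers.

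**Accuracy-fairness trade-off.** Bayes-optimal fair multi-class rules and their plug-in estimators are studied by Denis et al. (2024), Xian & Zhao (2024) and Zhang et al. (2026). Minimax rates are known for binary problems under smoothness and margin assumptions (Zeng et al., 2024; Hou & Zhang, 2024). To our knowledge, no earlier work characterizes the fairly learnable multi-class models.

**Multi-class learnability.** With finitely many classes, the Natarajan and graph dimensions both characterize learnability (Natarajan, 1989; Ben-David et al., 1995). In general, the DS dimension does (Daniely & Shalev-Shwartz, 2014; Brukhim et al., 2022). Cohen et al. (2025) and Pabbaraju (2026) determined the unconstrained agnostic sample complexity, $\widetilde\Theta(d_{DS}/\epsilon+d_N/\epsilon^2)$. Our learner uses their tools in its first step.

## 3 Preliminaries

**Notation.** The triple $(X,A,Y)$ has an arbitrary law $P$ on $\mathcal X\times\mathcal A\times\mathcal Y$, where $2\le|\mathcal A|<\infty$. To avoid measurability issues, $\mathcal X$ and $\mathcal Y$ are finite or countable. An attribute-blind randomized classifier $f$ predicts $\widehat Y=y$ with probability $f_y(X)$. Its risk is $\mathcal R(f)=P(\widehat Y\ne Y)$.

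The hypothesis class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ has at least two members, at least one of them non-constant. We write $\operatorname{conv}\mathcal H$ for its finite mixtures.

**Group-fairness constraints.** Each constraint $k$ compares the rate of an outcome in a *cell* $E_k$ with its rate in a reference event $E'_k\supseteq E_k$:
$$
\mathscr D_k(f)=P(\text{outcome}\mid E_k)-P(\text{outcome}\mid E_k').
$$
Table 1 lists the criteria, which are those of Zhang et al. (2026).

*Table 1. Fairness criteria, with $a\in\mathcal A$ and $y,y'\in\mathcal Y$.*

| Criterion | Outcome | Cell | Reference event |
|---|---|---|---|
| DP | $\widehat Y=y$ | $A=a$ | whole population |
| EOP | $\widehat Y=y$ | $A=a,\ Y=y$ | $Y=y$ |
| EO | $\widehat Y=y$ | $A=a,\ Y=y'$ | $Y=y'$ |
| OAE | $\widehat Y=Y$ | $A=a$ | whole population |

We call DP, EOP and EO *class-wise* criteria, and call $y$ the class of the constraint. Let $\mathscr D(f)$ be the supremum of $|\mathscr D_k(f)|$ over constraints with $P(E_k)>0$. Let $\mathscr D^\omega(f)$ be the supremum over those with $P(E_k)\ge\omega$, or zero if there are none. The two agree when every cell that occurs has mass at least $\omega$.

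**Learning the frontier.** With $\inf\emptyset=\infty$, the frontier is
$$
\mathcal R^*(\xi)=\inf\{\mathcal R(q):q\in\operatorname{conv}\mathcal H,\ \mathscr D(q)\le\xi\}.
$$

**Definition 3.1.** The fair sample complexity $\mathcal N(\epsilon,\delta,\omega)$ is the least $n$ for which some learner has the following property. For every $P$ and $\xi\ge0$, given $\xi$ and $n$ independent samples, it returns an attribute-blind randomized classifier $\widehat f$ such that, with probability at least $1-\delta$,
$$
\mathcal R(\widehat f)\le\mathcal R^*(\xi)+\epsilon,\qquad \mathscr D^\omega(\widehat f)\le\xi+\epsilon. \tag{1}
$$
The class $\mathcal H$ is *fairly learnable* if $\mathcal N$ is finite for all $\epsilon,\delta,\omega>0$.

The output need not lie in $\operatorname{conv}\mathcal H$. We write $\mathcal N_0$ for the sample complexity without constraints.

**Dimensions.** A finite set $W\subseteq\mathcal X$ is *shattered around* $\psi:W\to\mathcal Y$ if every subset of $W$ has the form $\{x\in W:h(x)=\psi(x)\}$ for some $h\in\mathcal H$. Each dimension below is the supremum of $|W|$ over sets with the stated property.

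- *Graph dimension* $d_G$: $W$ is shattered around some $\psi$.
- *One-versus-rest dimension* $d_V$: $W$ is shattered around a constant. Equivalently, $d_V=\sup_y\operatorname{VC}\{h^{-1}(y):h\in\mathcal H\}$.
- *Natarajan dimension* $d_N$: $\mathcal H|_W$ contains a product of two-element sets.
- *DS dimension* $d_{DS}$: $\mathcal H|_W$ contains a pseudo-cube. This is a nonempty finite set in which, for each $x\in W$, every member has a neighbor that differs from it exactly at $x$.

Thus $1\le d_N\le d_{DS}$ and $1\le d_V\le d_G$. The notation $\widetilde O$ hides polylogarithmic factors in $d_{DS},d_V,1/\epsilon,1/\omega,1/\delta$. It hides no dependence on $|\mathcal Y|$ or $|\mathcal A|$.

## 4 Optimal Sample Complexity under Fairness Constraints

This section states the characterization and its consequences. The proofs are in Appendix B, except for the class-wise upper bound, which is Theorem 5.3.

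**Theorem 4.1.** *Let $\epsilon\le10^{-4}$ and $\omega,\delta\le1/4$. For every $\mathcal H$ and each of DP, EOP and EO,*
$$
\mathcal N(\epsilon,\delta,\omega)=\widetilde\Theta\left(\frac{d_{DS}}{\epsilon}+\frac{d_N}{\epsilon^2}+\frac{d_V}{\omega\epsilon^2}\right),
$$
*and the lower bound loses only a universal constant. For OAE,*
$$
\Omega\left(\frac{d_G}{\omega\epsilon^2}\right)\le\mathcal N(\epsilon,\delta,\omega)\le O\left(\frac{d_G+\log(1/\omega\delta)}{\omega\epsilon^2}\right).
$$

**Proof Sketch.** A set shattered around $y$ does not immediately give a hard instance, since always predicting $y$ is perfectly fair. We therefore build a distribution on which every accurate classifier starts with a disparity of order $\epsilon$. The benchmark halves this disparity by mixing in a hypothesis that follows weak correlations between the attribute and the shattered points. The learner must then estimate those correlations.

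Shattering does not control what this hypothesis predicts in place of $y$, so it might be unfair to other classes. We arrange that all such side effects have a harmless sign. Section 5 explains the upper bound. ∎

For class-wise criteria, fairness thus adds the cost of estimating the decision regions of *one* class on the *smallest* cell. This cost is paid in observations of the attribute. The lower bound $\Omega(d_V/\omega\epsilon^2)$ holds even if the law of $(X,Y)$ is known. Conversely, our learner needs the attribute on only $\widetilde O(d_V/\omega\epsilon^2)$ examples.

**Corollary 4.2.** *A class is fairly learnable under DP, EOP or EO if and only if $d_{DS}$ and $d_V$ are both finite. It is fairly learnable under OAE if and only if $d_G$ is finite.*

Finite $d_G$ implies that $d_V$ is finite. It also implies unconstrained learnability, and hence that $d_{DS}$ is finite. The three notions of learnability are therefore nested, and the next example shows that they are distinct.

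**Example 4.3.** Suppose that, at every point, at most one label is predicted by more than one hypothesis. Then $d_{DS}=1$. Indeed, a two-dimensional pseudo-cube would have a member whose first label identifies the hypothesis, and that member has no neighbor in the second coordinate.

The following variants of a class of Daniely et al. (2015) have this property. Both are indexed by finite sets $S\subset\mathcal X=\mathbb N$.

1. Let $h_S$ predict $*$ on $S$ and the label $S$ elsewhere. Then $d_V=\infty$. The class is learnable, but not under any of the four criteria.
2. Let $h_S(x)=x$ on $S$ and $h_S(x)=(S,x)$ elsewhere. Then $d_V=1$ and $d_G=\infty$. The class is fairly learnable under DP, EOP and EO, but not under OAE.

The same obstruction appears in standard models with finitely many classes.

**Corollary 4.4.** *Fix $\epsilon,\delta,\omega$ as in Theorem 4.1, and fix any of the four criteria. If $|\mathcal Y|=m$, then $\mathcal N=O(\mathcal N_0\log m)$. For linear classifiers $x\mapsto\arg\max_y(\langle w_y,x\rangle+b_y)$ on $\mathbb Q^p$, with $m\ge3$, $p\ge4$ and ties broken by the smallest index,*
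$$
\mathcal N_0=\Theta(mp),\qquad \mathcal N=\Theta(mp\log m).
$$

## 5 Methodology

We now construct the learner for class-wise criteria. The dimension $d_V$ lets us estimate the disparities of hypotheses, but not their accuracy. We therefore pair each hypothesis with an auxiliary classifier whose accuracy can be estimated, and let the auxiliary classifier occasionally override it. Throughout, $\kappa=\epsilon\omega$. The proofs are in Appendix C.

### 5.1 Selecting Pairs (In-Processing)

The auxiliary classifiers come from a small set that reproduces the *correct* predictions of the benchmark.

**Lemma 5.1.** *From $\widetilde O(d_{DS}/\epsilon)$ samples one can construct a finite set $\mathcal G\subseteq\mathcal Y^{\mathcal X}$, with $\log|\mathcal G|=\widetilde O(d_N)$, that has the following property. For each fixed mixture $\sum_h\lambda_hh\in\operatorname{conv}\mathcal H$, with probability at least $1-3\delta$,*
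$$
\sum_h\lambda_h\min_{g\in\mathcal G}P\big(h(X)=Y\ne g(X)\big)\le4\epsilon.
$$

This lemma repackages the label-space reduction of Cohen et al. (2025) as a cover in the style of Hopkins et al. (2022).

Fix a set $B_0$ of $\min\{|\mathcal Y|,\lceil1/\epsilon\rceil\}$ labels, and draw three further independent samples $S_1,S_2,S_3$ of size $n$. Let $B$ consist of $B_0$ and the labels that occur in $S_1$. Let $\mathcal E$ be the set of cells with frequency at least $\omega/2$ in $S_1$. Call a constraint *retained* if its class is in $B$ and its cell is in $\mathcal E$.

With $\widehat P$ and $\widehat{\mathscr D}_k$ computed on $S_2$, we optimize over finitely supported distributions $\mu$ on $\mathcal H\times\mathcal G$:
$$
\max_\mu\ \mathbb E_{(h,g)\sim\mu}\widehat P\big(h(X)=g(X)=Y\big)
\quad\text{s.t.}\quad
\big|\mathbb E_{(h,g)\sim\mu}\widehat{\mathscr D}_k(h)\big|\le\xi+\epsilon\ \text{ for all retained }k. \tag{2}
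$$
The coefficients take finitely many values, so this is a finite linear program.

### 5.2 Randomized Replacement (Post-Processing)

Let $\widehat\pi_y$ be the empirical version, on $S_3$, of
$$
\pi_y=\tfrac12\mathbb E_\mu\big[P(h(X)=y)+P(g(X)=y)\big].
$$
Set $\theta_y=\min\{1,\kappa/\widehat\pi_y\}$, with $\kappa/0=\infty$. Set $\theta_\bot=1$ for a placeholder $\bot$.

> **Algorithm 1: Fair learning by randomized replacement**
>
> **Training.** Construct $\mathcal G,B,\mathcal E$, solve (2), and compute $\theta$. If (2) is infeasible, return the classifier that is uniform on $B_0$.
>
> **Prediction at $x$.**
> 1. Draw $(h,g)\sim\mu$. Set $z=h(x)$ if $h(x)\in B$, and $z=\bot$ otherwise.
> 2. With probability $\min\{\theta_z,\theta_{g(x)}\}$, replace $z$ by $g(x)$.
> 3. Output the result, replacing $\bot$ by a uniform element of $B_0$.

Step 2 moves only $O(\kappa)$ mass into or out of any one class, so it preserves fairness. The next lemma shows that it also recovers the accuracy lost by overfitting $h$. Put $\bar\theta_y=\theta_y$ for $y\in B$ and $\bar\theta_y=1$ otherwise, and define
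$$
\ell(h,g)=\mathbb E\Big[\mathbb I\{g(X)=Y\ne h(X)\}\big(1-\min\{\bar\theta_{h(X)},\bar\theta_Y\}\big)\Big].
$$

**Lemma 5.2.** *For a suitable $n=\widetilde O(d_N/\epsilon^2+d_V/\omega\epsilon^2)$, with probability at least $1-\delta$ over $S_2$,*
$$
\ell(h,g)\le\widehat P\big(g(X)=Y\ne h(X)\big)+2\epsilon
$$
*simultaneously for all $h\in\mathcal H$, all $g\in\mathcal G$ and all probability vectors $\widehat\pi$.*

The lemma rests on a cancellation. At most $2^j$ classes have prediction mass above $2^{-j}$, so their decision regions have joint complexity about $2^jd_V$. Predictions of classes with mass near $2^{-j}$ can be replaced with probability about $2^j\kappa$. The remaining generalization error is proportional to the ratio $d_V/\kappa$ of these quantities, whatever the value of $j$.

**Theorem 5.3.** *Under DP, EOP or EO, Algorithm 1 uses $\widetilde O(d_{DS}/\epsilon+d_N/\epsilon^2+d_V/\omega\epsilon^2)$ samples. With probability at least $1-11\delta$, its output satisfies*
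$$
\mathcal R(\widehat f)\le\mathcal R^*(\xi)+10\epsilon,\qquad\mathscr D^\omega(\widehat f)\le\xi+11\epsilon.
$$

Rescaling $\epsilon$ and $\delta$ gives the class-wise upper bound in Theorem 4.1.

### 5.3 In-Processing Alone Does Not Suffice

Reduction methods return a member of $\operatorname{conv}\mathcal H$. This restriction can be arbitrarily costly, even for classes where it is harmless without constraints.

**Proposition 5.4.** *For every sufficiently large $M$ there is a finite class with $d_{DS}=d_V=1$ and the following properties. Without constraints, a learner with outputs in $\mathcal H$ succeeds with a sample size independent of $M$. Under DP, with $\epsilon=1/100$ and $\omega=\delta=1/4$, every learner with outputs in $\operatorname{conv}\mathcal H$ needs $\Omega(M)$ samples.*

## 6 Discussion

**Relation to previous work.** For deterministic hypotheses, $d_V$ equals the coordinate-wise pseudo-dimension assumed in Theorem 5.3 of Zhang et al. (2026). Our lower bound shows that no algorithm can dispense with that assumption. It does not control the risk by itself, however. If each of $M$ points has two labels of its own and $\mathcal H$ contains all $2^M$ choices, then $d_V=1$ and $d_N=M$. A risk bound stated in terms of $d_V$ must therefore depend polynomially on the number of classes.

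**Attribute-aware classifier.** Keep the benchmark $\mathcal R^*$, but allow the learned classifier to depend on $(x,a)$. Appendix D proves the following.

**Theorem 6.1.** *With attribute-aware outputs, $\mathcal H$ is fairly learnable under EOP or OAE if and only if $d_{DS}$ is finite. Under DP or EO, it is fairly learnable if and only if $d_{DS}$ and $d_V$ are both finite.*

*Table 2. Dimensions whose finiteness characterizes learnability.*

| Criterion | Attribute-blind | Attribute-aware |
|---|---|---|
| None | $d_{DS}$ | $d_{DS}$ |
| EOP | $d_{DS},\ d_V$ | $d_{DS}$ |
| DP, EO | $d_{DS},\ d_V$ | $d_{DS},\ d_V$ |
| OAE | $d_G$ | $d_{DS}$ |

**Limitations.** Our results are statistical, and Algorithm 1 need not run in polynomial time. The lower bounds concern the whole frontier of mixtures, so a particular level such as $\xi=0$ may be easier. We do not treat criteria that sum disparities over classes, such as parity in total variation.

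## 7 Conclusion

We have determined when the multi-class accuracy-fairness frontier is learnable and, up to logarithmic factors, how many samples it takes. Class-wise fairness adds one dimension to the theory of multi-class learning, while accuracy equality requires uniform convergence of the risk. The optimal rate for class-wise criteria is attained by spending a small part of each class's fairness tolerance on repairing overfitting.

## References

- Agarwal, Beygelzimer, Dudík, Langford, Wallach. A reductions approach to fair classification. ICML, 2018.
- Balcan, Dick, Noothigattu, Procaccia. Envy-free classification. NeurIPS, 2019.
- Ben-David, Cesa-Bianchi, Haussler, Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. JCSS, 1995.
- Boucheron, Bousquet, Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 2005.
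- Brukhim, Carmon, Dinur, Moran, Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.
- Cohen, Erez, Hanneke, Koren, Mansour, Moran, Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.
- Csikós, Kupavskii, Mustafa. Optimal bounds on the VC-dimension. arXiv:1807.07924, 2018.
- Daniely, Sabato, Ben-David, Shalev-Shwartz. Multiclass learnability and the ERM principle. JMLR, 2015.
- Daniely, Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.
- Denis, Elie, Hebiri, Hu. Fairness guarantees in multi-class classification with demographic parity. JMLR, 2024.
- Dwork, Hardt, Pitassi, Reingold, Zemel. Fairness through awareness. ITCS, 2012.
- Hardt, Price, Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.
- Hopkins, Kane, Lovett, Mahajan. Realizable learning is all you need. COLT, 2022.
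- Hou, Zhang. Finite-sample and distribution-free fair classification: optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv, 2024.
- Natarajan. On learning sets and functions. Machine Learning, 1989.
- Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
- Woodworth, Gunasekar, Ohannessian, Srebro. Learning non-discriminatory predictors. COLT, 2017.
- Xian, Zhao. A unified post-processing framework for group fairness in classification. arXiv, 2024.
- Zeng, Cheng, Dobriban. Minimax optimal fair classification with bounded demographic disparity. arXiv:2403.18216, 2024.
- Zhang, Li, Feng, Zhang, Yu, Chen. Demystifying the optimal fair classifier in multi-class classification. ICML, 2026. arXiv:2606.00656.

---

## A Useful Lemmas

### A.1 Cited Results

**Uniform convergence.** A family of events with VC dimension $d$ has at most $(n+1)^d$ traces on $n$ points. With probability at least $1-\delta$, all its empirical probabilities are accurate to within $O(\sqrt{(d+\log(1/\delta))/n})$.

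**Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Suppose a family of events has at most $\Pi$ traces on $2n$ points, and put $\Lambda=\ln(4\Pi/\delta)$. Each of the following holds for all events $C$ in the family with probability at least $1-\delta$:
$$
P(C)-\widehat P(C)\le2\sqrt{P(C)\Lambda/n},\qquad
\widehat P(C)-P(C)\le2\sqrt{\widehat P(C)\Lambda/n}. \tag{3}
$$

**Compression.** A collection of samples has a compression scheme of size $r$ if there is a fixed reconstruction map, from sequences of examples to classifiers, with the following property. For each sample in the collection, some sequence of at most $r$ of its examples is mapped to a classifier that is correct on the whole sample. We use two such schemes, for $n,p\ge2$.

- **(C1)** The $\mathcal H$-realizable samples of size at most $n$ have a scheme of size $O(d_{DS}\log n)$ (Pabbaraju, 2026, Theorem 2).
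- **(C2)** Fix lists $L(x)\subseteq\mathcal Y$ of size at most $p$. The $\mathcal H$-realizable samples of size at most $n$ in which every example has $y\in L(x)$ have a scheme of size $O(d_N\log p\log n)$ (Brukhim et al., 2022, Section 4).

### A.2 Estimating Disparities

**Lemma A.1.** *Let $C$ be a sufficiently large universal constant.*

*(a) Let $\mathcal E$ be the set of cells with frequency at least $\omega/2$ in a sample of size at least $C\log(1/\omega\delta)/\omega$. With probability at least $1-2\delta$, it contains every cell of mass at least $\omega$ and no cell of mass below $\omega/4$.*

*(b) Fix such an $\mathcal E$ and a finite set $B\subseteq\mathcal Y$. Take an independent sample of size $n\ge C(d_V+\log(|B|/\omega\delta))/\omega\epsilon^2$. With probability at least $1-\delta$, we have $|\widehat{\mathscr D}_k(q)-\mathscr D_k(q)|\le\epsilon$ for all $q\in\operatorname{conv}\mathcal H$ and all class-wise constraints with class in $B$ and cell in $\mathcal E$. For OAE the same holds with $d_G$ in place of $d_V$ and $1$ in place of $|B|$.*

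*Proof.* (a) The cells are disjoint, so they have at most $2n+1$ traces on $2n$ points. Both claims follow from (3) once $n\ge32\Lambda/\omega$.

(b) There are at most $2/\omega$ cells in $\mathcal E$. By the Chernoff bound, with probability at least $1-\delta/2$ each receives at least $\omega n/8$ points, and hence so does its reference event. Given their number, the points in any one of these events are independent draws from the conditional law.

Apply uniform convergence in each event to the sets $h^{-1}(y)$, and take a union bound over the events and over $y\in B$. For OAE use the sets $\{(x,y):h(x)=y\}$, which have VC dimension $d_G$. Linearity extends the bounds to mixtures. ∎

### A.3 Estimating Signs

**Lemma A.2.** *Let $P_\sigma$, for $\sigma\in\{\pm1\}^M$, satisfy $\mathrm{KL}(P_\sigma\|P_0)\le\beta$ for some $P_0$. Suppose a procedure maps $n$ samples to $t\in[-1,1]^M$. If $\frac1M\sum_i\sigma_it_i\ge c>0$ with probability at least $3/4$ under every $P_\sigma$, then $n\beta\ge3Mc^2/8-\ln2$.*

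*Proof.* Let $\sigma$ be uniform, and draw the sample either from $P_\sigma$ or from $P_0$. The divergence between the two joint laws is at most $n\beta$. Under the second law, $t$ is independent of $\sigma$, so Hoeffding's inequality bounds the probability of the event by $e^{-Mc^2/2}$. Data processing gives $n\beta\ge\frac34\cdot\frac{Mc^2}{2}-\ln2$. ∎

## B Proofs for Section 4

If a dimension is infinite, the lower bounds below apply to arbitrarily large finite shattered sets.

### B.1 The Fairness Term

We prove $\mathcal N=\Omega(d/\omega\epsilon^2)$, where $d=d_V$ for class-wise criteria and $d=d_G$ for OAE. First suppose that $d$ exceeds a large universal constant, and put $M=\lfloor d/4\rfloor-1$. Take $d$ points shattered around $\psi$, where $\psi\equiv y$ in the class-wise case.

**(Configuration.)** Among these points we choose distinct points $x_0,x_1^\pm,\dots,x_M^\pm$ and a set $U$ of one or two further points. We also choose hypotheses with the following properties.

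- $h_1$ and $h_2$ agree with $\psi$ at $x_0$ and at every $x_i^\pm$. They disagree with $\psi$ throughout $U$.
- For each $\sigma\in\{\pm1\}^M$, $h_\sigma$ agrees with $\psi$ at $x_0$, on $U$, and at every $x_i^{\sigma_i}$. It disagrees with $\psi$ at every $x_i^{-\sigma_i}$.

For OAE, shattering supplies these with $|U|=1$ and $h_1=h_2$.

For class-wise criteria we need more. Split the shattered set into $W$ and $W'$, each of size at least $2M+2$. The subclass $\mathcal H'=\{h\in\mathcal H:h\equiv y\text{ on }W\}$ shatters $W'$ around $y$. Choose $h'\in\mathcal H'$ that avoids $y$ on $W'$. One of three cases holds.

1. $h'$ takes distinct values $y_1,y_2$ at points $u_1,u_2\in W'$. Take $h_1=h_2=h'$ and $U=\{u_1,u_2\}$.
2. $h'\equiv y_1$ on $W'$, and some $h_2\in\mathcal H'$ takes a value $y_2\notin\{y,y_1\}$ at a point $u\in W'$. Take $h_1=h'$ and $U=\{u\}$.
3. All members of $\mathcal H'$ take only the values $y$ and $y_1$ on $W'$. Choose all points from $W'$ and all hypotheses from $\mathcal H'$, with $|U|=1$ and $h_1=h_2$.

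In cases 1 and 2, choose $x_0$ and the $x_i^\pm$ from $W$, and obtain $h_\sigma$ by shattering. In every case let $q_0=(h_1+h_2)/2$.

**(Distributions.)** Set
$$
w=2\omega,\qquad\gamma=48\epsilon,\qquad\alpha=1/96,\qquad\rho=\gamma/\alpha\le1/2.
$$
Define a law $Q$ for $(X,Y)$ and a function $s(X,Y)$ by the following table, where $u\in U$, $i\le M$ and $b\in\{\pm1\}$ are uniform.

| Probability | $(X,Y)$ | $s(X,Y)$ |
|---|---|---|
| $1/6$ | $(x_0,\psi(x_0))$ | $\gamma$ |
| $1/6$ | $(u,\psi(u))$ | $-\gamma$ |
| $1/6$ | $(x_i^b,\psi(x_i^b))$ | $-\rho b\sigma_i$ |
| $1/2$ | $(u,z)$ with $z\sim q_0(u)$ | $0$ |

Under $P_\sigma$, draw $(X,Y)\sim Q$. Then set $A=2$ with probability $w(1+s(X,Y))$, and $A=1$ otherwise. Note that $Q$ does not depend on $\sigma$.

For $\varphi:\mathcal X\to[0,1]$, write $\varphi(U)$ for its average on $U$, and put
$$
\Delta(\varphi)=6\,\mathbb E_Q[s\,\varphi(X)]
=\gamma\big(\varphi(x_0)-\varphi(U)\big)-\frac{\rho}{2M}\sum_i\sigma_i\big(\varphi(x_i^+)-\varphi(x_i^-)\big). \tag{4}
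$$
For a classifier $f$, write $f_*(x)=f_{\psi(x)}(x)$.

We have $\mathbb E_Qs=0$. In the class-wise case, $s$ also vanishes off $\{Y=y\}$, an event of probability $1/2$. Hence the only disparities of group 2 that can be nonzero are:

- $\Delta(f_z)/6$ for $z\in\mathcal Y$ under DP;
- $\Delta(f_z)/3$ for $z\in\mathcal Y$ under EO;
- $\Delta(f_*)/3$ under EOP;
- $\Delta(f_*)/6$ under OAE.

Their cells have mass at least $\omega$. The disparities of group 1 are these multiplied by $-w/(1-w)$, which has absolute value at most 1. Let $c_0\in\{1/6,1/3\}$ be the factor for the criterion at hand, and set $\xi=c_0\gamma/2$.

**(Feasibility.)** Let $q=(1-\alpha)q_0+\alpha h_\sigma$. By (4),
$$
\Delta(q_*)=(1-\alpha)\gamma-\alpha\rho/2\in[0,\gamma/2].
$$
This settles EOP and OAE. For DP and EO, consider also a class $z\ne y$. In cases 1 and 2, $\Delta((q_0)_z)\in\{-\gamma/2,0\}$ and $\Delta((h_\sigma)_z)\in[0,\rho/2]$, so $|\Delta(q_z)|\le\gamma/2$. In case 3, $\Delta(q_{y_1})=-\Delta(q_y)$ and no other class is predicted. Thus $\mathscr D(q)\le\xi$, and
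$$
\mathcal R^*(\xi)\le\mathcal R(q)\le\mathcal R(q_0)+\alpha.
$$

**(Recovering the signs.)** The classifier $q_0$ is Bayes-optimal. At each $u\in U$, the labels it predicts have equal joint probabilities of at least $1/(4|U|)$, while $\psi(u)$ has joint probability $1/(6|U|)$. Hence every $f$ satisfies
$$
\mathcal R(f)-\mathcal R(q_0)\ge\tfrac1{12}\big(1-f_*(x_0)+f_*(U)\big).
$$
Suppose $\widehat f$ satisfies (1). Since $\alpha+\epsilon\le1/48$, the risk guarantee gives $\widehat f_*(x_0)-\widehat f_*(U)\ge3/4$. The fairness guarantee gives $\Delta(\widehat f_*)\le\gamma/2+6\epsilon=5\gamma/8$. With $t_i=\widehat f_*(x_i^+)-\widehat f_*(x_i^-)$, equation (4) yields
$$
\frac1M\sum_i\sigma_it_i\ge\frac{\gamma}{4\rho}=\frac1{384}.
$$
Define $P_0$ by setting $s=0$ in the third row of the table. Bounding KL by $\chi^2$ gives
$$
\mathrm{KL}\big(\mathrm{Ber}(w(1+s))\,\|\,\mathrm{Ber}(w)\big)\le2ws^2, \tag{5}
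$$
so $\mathrm{KL}(P_\sigma\|P_0)\le w\rho^2/3$. Lemma A.2 gives $n=\Omega(d/\omega\epsilon^2)$.

**(Bounded dimension.)** It remains to show that $\mathcal N=\Omega(1/\omega\epsilon^2)$ for every $\mathcal H$. Choose $h\in\mathcal H$ and points $x_0,u$ with $h(x_0)=y\ne z=h(u)$. Give $(x_0,y),(u,y),(u,z)$ the probabilities $1/3,1/6,1/2$ and the values $s=\gamma/2,-\gamma,0$. Generate $A$ as before and take $\xi=0$.

If $\gamma=0$, then $h$ is fair and Bayes-optimal, so (1) forces $\widehat f_y(x_0)-\widehat f_y(u)\ge1-3\epsilon$. If $\gamma=48\epsilon$, one disparity of group 2 equals $c_0\gamma(\widehat f_y(x_0)-\widehat f_y(u))$, so (1) forces this difference to be at most $1/8$.

The two sample laws must therefore be at total variation distance at least $1/2$. Pinsker's inequality and (5) give $2nw(48\epsilon)^2\ge1/2$. ∎

### B.2 The Unconstrained Terms

These bounds are standard. We include them because our learners may output randomized classifiers. Take $A\equiv1$, so that every classifier is fair.

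**(Natarajan.)** Let $X$ be uniform on $M=d_N$ points $x_i$ on which $\mathcal H$ realizes $\prod_i\{y_i^+,y_i^-\}$. Let $P(Y=y_i^b\mid X=x_i)=(1+4\epsilon b\sigma_i)/2$. With $t_i=\widehat f_{y_i^+}(x_i)-\widehat f_{y_i^-}(x_i)$, the excess risk is at least $2\epsilon(1-\frac1M\sum_i\sigma_it_i)$.

Lemma A.2, with $c=1/2$ and $\beta=16\epsilon^2$, gives $\Omega(d_N/\epsilon^2)$ when $d_N$ exceeds a constant. For smaller $d_N$, the last bound of B.1 suffices.

**(DS.)** The same bound covers $d_{DS}=1$, so let $d=d_{DS}\ge2$. Label $d$ points by a uniform member of a pseudo-cube. Give one point mass $1-8\epsilon$, and divide the remaining mass equally among the other points, which we call light.

If $n\le(d-1)/(64\epsilon)$, each light point is unseen with probability at least $7/8$. Given the other labels, its label is uniform on at least two values. The learner's average error $Z$ on the light points therefore has $\mathbb EZ\ge7/16$. But (1) requires $Z\le1/8$ with probability at least $3/4$, which gives $\mathbb EZ\le3/8$. Hence $n>(d-1)/(64\epsilon)$. ∎

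### B.3 The Upper Bound for OAE

Choose $\mathcal E$ as in Lemma A.1. On a fresh sample, minimize empirical risk over $\operatorname{conv}\mathcal H$ subject to $|\widehat{\mathscr D}_k|\le\xi+\epsilon$ for the cells in $\mathcal E$.

With $O((d_G+\log(1/\omega\delta))/\omega\epsilon^2)$ samples, all risks and all these disparities are accurate to within $\epsilon$, with probability at least $1-4\delta$. Every fair mixture is then feasible. The output has risk at most $\mathcal R^*(\xi)+2\epsilon$ and satisfies $\mathscr D^\omega\le\xi+2\epsilon$.

If the program is infeasible, return the classifier that is uniform on the set $B_0$ of Section 5.1. Its accuracy is either $1/|\mathcal Y|$ in every group or at most $\epsilon$ in every group, so its disparity is at most $\epsilon$.

Together with B.1, B.2 and Theorem 5.3, this proves Theorem 4.1 and Corollary 4.2. ∎

### B.4 Proof of Corollary 4.4

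With $B=\mathcal Y$, the argument of B.3 gives $\mathcal N=O(d_G+\log m)$ for all four criteria. Ben-David et al. (1995) show that $d_G=O(d_N\log m)$. Also $\mathcal N_0=\Omega(d_N)$, by B.2 and the trivial bound $\mathcal N_0\ge1$. This proves the first claim.

For linear classifiers, the region of the first class is an arbitrary intersection of $m-1$ halfspaces. For $p\ge4$, these sets have VC dimension $\Omega(mp\log m)$ (Csikós et al., 2018). A small perturbation makes the shattered points rational. Theorem 4.1 then gives $\mathcal N=\Omega(mp\log m)$.

To bound $\mathcal N_0$ we use the compression scheme of Daniely & Shalev-Shwartz (2014). Perturbing the biases removes ties on a finite realizable sample. Take the convex hull of the vectors $(e_y-e_z)\otimes(x,1)$, over examples $(x,y)$ and classes $z\ne y$. Its least-norm point is a consistent parameter vector. By Carathéodory's theorem, the same point is obtained from a subset of at most $r=m(p+1)+1$ examples.

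In the agnostic case, return the empirically best reconstruction from a subset of at most $r$ examples. It is empirically at least as accurate as every hypothesis. Hoeffding's inequality on the remaining examples, with a union bound over at most $(en/r)^r$ subsets, gives $\mathcal N_0=O(mp)$. The first claim now makes both bounds tight. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

Use three independent samples of size $n=\widetilde O(d_{DS}/\epsilon)$, and fix $h\in\mathcal H$.

**(A first cover.)** Let $\mathcal F$ consist of all reconstructions under (C1) from at most $r=O(d_{DS}\log n)$ examples of the first sample. Then $|\mathcal F|\le(n+1)^r$, and some $\phi\in\mathcal F$ is correct on every sample point on which $h$ is correct.

For a fixed sequence of indices, the reconstruction is independent of the other examples. By a union bound over index sequences, with probability at least $1-(n+1)^re^{-\epsilon(n-r)}\ge1-\epsilon\delta$, this $\phi$ satisfies
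$$
P\big(h(X)=Y\ne\phi(X)\big)\le\epsilon. \tag{6}
$$

**(Short lists.)** Give each $\phi\in\mathcal F$ weight $v_1(\phi)=1$, and process the second sample in order. At time $t$, let $L_t(x)$ contain the labels that are predicted at $x$ by at least a $1/n$ fraction of the total weight. After seeing $(x_t,y_t)$, double the weight of every $\phi$ with $\phi(x_t)=y_t\notin L_t(x_t)$. Each step multiplies the total weight by at most $1+1/n$, so $v_{n+1}(\phi)\le e|\mathcal F|$.

Let $p_t(\phi)=P(\phi(X)=Y\notin L_t(X))$. Since $1-p/2\le e^{-p/2}$, the process
$$
\exp\Big(\tfrac12\sum_{j\le t}p_j(\phi)\Big)\Big/v_{t+1}(\phi)
$$
is a supermartingale starting at 1. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\sum_tp_t(\phi)\le2\ln(e|\mathcal F|^2/\delta)\le\epsilon n$ for all $\phi$. The lists $L(x)=\bigcup_tL_t(x)$ have size at most $n^2$, and on this event
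$$
P\big(\phi(X)=Y\notin L(X)\big)\le\epsilon\qquad\text{for all }\phi\in\mathcal F. \tag{7}
$$

**(A smaller cover.)** Let $\mathcal G$ consist of all reconstructions under (C2) from the third sample, so that $\log|\mathcal G|=O(d_N\log^3n)$. Apply the argument for (6) to the examples with $h(x)=y\in L(x)$. With probability at least $1-\epsilon\delta$, some $g\in\mathcal G$ satisfies
$$
P\big(h(X)=Y\in L(X),\ g(X)\ne Y\big)\le\epsilon. \tag{8}
$$

Together, (6)–(8) give $P(h(X)=Y\ne g(X))\le3\epsilon$. The total mixture weight of hypotheses for which (6) or (8) fails has expectation at most $2\epsilon\delta$. It exceeds $\epsilon$ with probability at most $2\delta$, which completes the proof. ∎

### C.2 Proof of Lemma 5.2

Condition on $\mathcal G$ and $B$, which are independent of $S_2$. Let $J=\lceil\log_2(1/\kappa)\rceil$, and define
$$
T_j=\{y\in B:\widehat\pi_y>2^{-j}\},\qquad 0\le j\le J.
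$$
These sets increase with $j$, and they satisfy $T_0=\emptyset$ and $|T_j|\le2^j$.

For $1\le j\le J$, let $C_j$ be the event that $g(X)=Y\ne h(X)$ and that $\{h(X),Y\}$ meets $T_j$ but not $T_{j-1}$. These events are disjoint. On $C_j$, both $\bar\theta_{h(X)}$ and $\bar\theta_Y$ are at least $\kappa2^{j-1}$. If $\{h(X),Y\}$ misses $T_J$, both equal 1. Therefore
$$
\ell(h,g)\le\sum_{j=1}^J(1-\kappa2^{j-1})P(C_j). \tag{9}
$$

**(Counting traces.)** The event $C_j$ is determined by $g$, $T_{j-1}$, $T_j$ and the regions $h^{-1}(y)$ for $y\in T_j$. Indeed, if $h(x)\in T_j$, these regions determine $h(x)$. Otherwise $C_j$ requires the true label to lie in $T_j$, and it then differs from $h(x)$ automatically.

As $h$, $g$ and $\widehat\pi$ vary, the events $C_j$ therefore have at most
$$
|\mathcal G|\big[(2|B|+1)(2n+1)^{d_V}\big]^{2^j}
$$
traces on $2n$ points. Put
$$
\Lambda_0=\ln(4J|\mathcal G|/\delta),\qquad\Lambda_1=\ln(2|B|+1)+d_V\ln(2n+1).
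$$

**(Cancellation.)** Apply (3) at each level, with confidence parameter $\delta/J$. With probability at least $1-\delta$, for all $j,h,g,\widehat\pi$,
$$
\begin{aligned}
P(C_j)-\widehat P(C_j)
&\le2\sqrt{\frac{P(C_j)\Lambda_0}{n}}+2\sqrt{\frac{P(C_j)2^j\Lambda_1}{n}}\\
&\le2\sqrt{\frac{P(C_j)\Lambda_0}{n}}+\kappa2^{j-1}P(C_j)+\frac{2\Lambda_1}{\kappa n}.
\end{aligned}
$$
The second line is the AM–GM inequality. Substituting into (9) cancels the terms $\kappa2^{j-1}P(C_j)$. Disjointness and the Cauchy–Schwarz inequality then give
$$
\ell(h,g)\le\widehat P\big(g(X)=Y\ne h(X)\big)+2\sqrt{\frac{J\Lambda_0}{n}}+\frac{2J\Lambda_1}{\kappa n}.
$$
Each of the last two terms is at most $\epsilon$ once $n\ge4J\Lambda_0/\epsilon^2+2J\Lambda_1/(\omega\epsilon^2)$. Since $|B|\le n+\lceil1/\epsilon\rceil$, a sample size of the stated order suffices. ∎

### C.3 Proof of Theorem 5.3

If $\mathcal R^*(\xi)<\infty$, fix a mixture $q=\sum_h\lambda_hh$ with $\mathscr D(q)\le\xi$ and $\mathcal R(q)\le\mathcal R^*(\xi)+\epsilon$. Let $g_h\in\mathcal G$ attain the minimum in Lemma 5.1, and let $\mu^*$ give weight $\lambda_h$ to $(h,g_h)$. This distribution is independent of $S_2$.

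**(Good events.)** For $n=\widetilde O(d_N/\epsilon^2+d_V/\omega\epsilon^2)$, the following hold together with probability at least $1-11\delta$. Statements involving $q$ are omitted when $\mathcal R^*(\xi)=\infty$.

1. The conclusions of Lemmas 5.1, 5.2 and A.1 hold.
2. $B$ contains every label with $P(Y=y)\ge\epsilon\kappa$.
3. $|\widehat P(g(X)=Y)-P(g(X)=Y)|\le\epsilon$ for all $g\in\mathcal G$.
4. The objective of (2) at $\mu^*$ is within $\epsilon$ of its expectation.
5. $\widehat\pi_y\ge\pi_y/2$ whenever $\pi_y\ge\kappa$.

Event 2 concerns at most $1/(\epsilon\kappa)$ labels, each missed with probability at most $e^{-n\epsilon\kappa}$. Events 3 and 4 follow from Hoeffding's inequality. Given $\mu$, event 5 concerns at most $1/\kappa$ labels, and it fails for each with probability at most $e^{-n\kappa/8}$.

The attribute enters only through Lemma A.1. Thus $\mathcal E$ and $\widehat{\mathscr D}_k$ may be computed from just $\widetilde O(d_V/\omega\epsilon^2)$ of the examples.

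**(Fairness.)** The fallback classifier has zero disparity, so assume that (2) is feasible. Consider a constraint with class $y$ whose cell has mass at least $\omega$. After prediction step 1, its disparity has absolute value at most $\xi+2\epsilon$ if $y\in B$, and is zero otherwise.

Event 5 gives $\theta_y\pi_y\le2\kappa$ for every $y$. Step 2 therefore changes a prediction to or from $y$ with probability at most $2\theta_y\pi_y\le4\kappa$. Each of the two conditional rates changes by at most $4\kappa/\omega=4\epsilon$.

Step 3 has an effect only if $B\ne\mathcal Y$, in which case $|B_0|\ge1/\epsilon$. It adds between 0 and $\epsilon$ to each rate. Hence $\mathscr D^\omega(\widehat f)\le\xi+11\epsilon$.

**(Accuracy.)** Assume $\mathcal R^*(\xi)<\infty$. By Lemma A.1, $\mu^*$ is feasible for (2). By Lemma 5.1 and event 4, the solution $\mu$ satisfies
$$
\mathbb E_\mu\widehat P\big(h(X)=g(X)=Y\big)\ge1-\mathcal R(q)-5\epsilon. \tag{10}
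$$

Fix $(h,g)$, and let $z$ be the result of step 1. When $g(X)=Y$, the final prediction is correct unless $z\ne Y$ and no replacement occurs. The accuracy given $(h,g)$ is thus at least
$$
P(g(X)=Y)-\mathbb E\Big[\mathbb I\{g(X)=Y\ne z\}\big(1-\min\{\theta_z,\theta_Y\}\big)\Big]. \tag{11}
$$

We compare the last term with $\ell(h,g)$. We always have $\theta_z=\bar\theta_{h(X)}$. We have $\theta_Y=\bar\theta_Y$ unless $Y\notin B$ and $\widehat\pi_Y>\kappa$. At most $1/\kappa$ labels are of this kind, so by event 2 the exception has probability at most $\epsilon$. Outside the exception, $h(X)=Y\ne z$ implies $Y\notin B$ and $\theta_z=\theta_Y=1$, so such points contribute nothing. The last term of (11) is therefore at most $\ell(h,g)+\epsilon$.

By event 3 and Lemma 5.2, (11) is at least
$$
\widehat P(g(X)=Y)-\widehat P\big(g(X)=Y\ne h(X)\big)-4\epsilon
=\widehat P\big(h(X)=g(X)=Y\big)-4\epsilon.
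$$
Averaging over $\mu$ and using (10) gives $\mathcal R(\widehat f)\le\mathcal R(q)+9\epsilon\le\mathcal R^*(\xi)+10\epsilon$. ∎

### C.4 Proof of Proposition 5.4

Let $\mathcal X=\{x_i^+,x_i^-,u_i:i\le M\}$. For $\sigma\in\{\pm1\}^M$, let $h_\sigma(x)=x$ at the points $x_i^{\sigma_i}$, and $h_\sigma(x)=(\sigma,x)$ elsewhere. Add a hypothesis $h_0$ with $h_0(x_i^\pm)=x_i^\pm$ and $h_0(u_i)=z$, where $z$ is a new label. Each label has only two possible decision regions, so $d_V=1$. The observation in Example 4.3 gives $d_{DS}=1$.

**(Without constraints.)** If the labels $(\sigma,\cdot)$ have total probability below $\epsilon$, then $\mathcal R(h_0)\le\mathcal R(h_\sigma)+\epsilon$. Otherwise, one of them occurs among $O(\log(1/\delta)/\epsilon)$ examples with probability at least $1-\delta$. It therefore suffices to select, on a fresh sample, among $h_0$ and the hypotheses named in these examples.

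**(Under DP.)** Let $P_\sigma$ draw $i$ uniformly, and then return $(x_i^{\sigma_i},1,x_i^{\sigma_i})$ or $(u_i,2,z)$ with equal probability. The hypothesis $h_\sigma$ has accuracy $1/2$ and disparity $1/(2M)$. Take $\xi=1/(2M)$.

Suppose $\widehat f\in\operatorname{conv}\mathcal H$ satisfies (1) and gives weight $v$ to $h_0$. The constraint for class $z$ forces $v\le2(\xi+\epsilon)$. Put $\widehat f_*(x)=\widehat f_x(x)$, and let $r_\pm$ be the average of $\widehat f_*(x_i^{\pm\sigma_i})$ over $i$.

We have $r_++r_-=1+v$, and the risk guarantee gives $(r_++v)/2\ge1/2-\epsilon$. Hence $r_+-r_-\ge1-3v-4\epsilon\ge1/2$ for large $M$. Apply Lemma A.2 with $t_i=\widehat f_*(x_i^+)-\widehat f_*(x_i^-)$, with $P_0$ the average of the $P_\sigma$, and with $\beta=\ln2$. This gives $n=\Omega(M)$. ∎

## D Proofs for the Attribute-Aware Case

We prove Theorem 6.1. Finite $d_{DS}$ is necessary by B.2, which uses a constant attribute. Sufficiency for DP and EO follows from Theorem 4.1. Two claims remain.

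### D.1 Finite DS Dimension Suffices for EOP and OAE

If $\mathcal Y$ is finite, then $d_G<\infty$ and Theorem 4.1 applies. Otherwise, construct $\mathcal G$ by Lemma 5.1 with $\kappa$ in place of $\epsilon$, and construct $B$ and $\mathcal E$ as in Section 5.1.

Partition $\mathcal A\times\mathcal Y$ into the blocks $\{(a,y)\}$ for $y\in B$ and $\{a\}\times(\mathcal Y\setminus B)$. For a block $c$, put
$$
v_c(f)=P\big(\widehat Y=Y,\ (A,Y)\in c\big).
$$
These numbers determine the risk and all EOP or OAE disparities with cells in $\mathcal E$.

Let $q=\sum_h\lambda_hh$ be a fixed fair mixture, and put $\bar g=\sum_h\lambda_hg_h$, with $g_h$ as in C.3. Lemma 5.1 gives $\sum_c(v_c(q)-v_c(\bar g))_+\le4\kappa$.

An aware classifier knows the block of the pair $(A,\widehat Y)$. By discarding predictions of $\bar g$ in each block with a suitable probability, it can reduce $v_c$ to $\min\{v_c(q),v_c(\bar g)\}$. Replace discarded predictions by a uniform draw from $\lceil1/\kappa\rceil$ fixed labels. The resulting classifier $f$ has $\sum_c|v_c(f)-v_c(q)|\le5\kappa$. Its risk is within $5\kappa$ of that of $q$. Its disparities on $\mathcal E$ are within $40\epsilon$ of those of $q$, because these cells have mass at least $\omega/4$.

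This $f$ lies in the convex hull of a known finite family, indexed by $g\in\mathcal G$ and by the set of blocks in which predictions are discarded. The family has at most $|\mathcal G|2^{|\mathcal A|(|B|+1)}$ members. Run the procedure of B.3 over its convex hull, on a fresh sample and with slack $41\epsilon$. Hoeffding's inequality gives (1) with tolerance $O(\epsilon)$ and confidence $1-O(\delta)$. ∎

### D.2 Finite One-Versus-Rest Dimension Is Necessary for DP and EO

Suppose $d_{DS}<\infty$ and $d_V=\infty$. Then $d_N<\infty$ and $\mathcal Y$ is infinite. For any $M$, choose disjoint sets $W=\{x_i^\pm:i\le M\}$ and $W'$, with $|W'|=d_N+1$, whose union is shattered around a constant $y$.

Consider the hypotheses that equal $y$ on $W$. If they used only one label other than $y$ at each point of $W'$, they would realize a product of two-element sets there, contradicting $|W'|>d_N$. So there are two of them, $h_1$ and $h_2$, and a point $u\in W'$ such that $y$, $y_1=h_1(u)$ and $y_2=h_2(u)$ are distinct. Let $h_\sigma$ equal $y$ at $u$ and at each $x_i^{\sigma_i}$, and differ from $y$ at each $x_i^{-\sigma_i}$.

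Fix a set $Z$ of 100 further labels. With $i\le M$, $j\in\{1,2\}$ and $z\in Z$ uniform, let $P_\sigma$ return
$$
(x_i^{\sigma_i},1,y),\qquad(x_i^{-\sigma_i},1,z),\qquad(u,2,y_j),\qquad(u,2,z)
$$
with probabilities $1/6,1/6,1/3,1/3$.

Group 2 has probability $2/3$, both overall and given $Y=z\in Z$. So a disparity of group 1 is $2/3$ of the difference between the two groups' rates, and the disparity of group 2 is smaller in absolute value. Given any other true label, only one group occurs and the disparity is zero.

**(Benchmark.)** The mixture $(h_1+h_2+h_\sigma)/3$ has accuracy at least $1/6+1/9=5/18$. It predicts $y$ at rate $1/3$ in group 2. In group 1 it predicts $y$ at rate $5/6$ overall, and at rate $2/3$ given $Y=z$. Every other class has rate at most $1/3$ in each of these populations. The mixture is therefore feasible at $\xi=1/3$ under both DP and EO.

**(Learner.)** Take $\epsilon=1/100$, $\omega=1/600$ and $\delta=1/4$. Let $r_\pm$ be the average of $\widehat f_y(x_i^{\pm\sigma_i},1)$ over $i$, and let $r=\widehat f_y(u,2)$. The accuracy of $\widehat f$ is at most $r_+/6+(1-r)/6+1/200$. The risk guarantee in (1) thus requires
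$$
r_+-r\ge2/3-0.09>0.576.
$$
The fairness guarantee requires $(r_++r_-)/2-r\le0.515$ under DP, and $r_--r\le0.515$ under EO. In both cases $r_+-r_-\ge0.06$.

Apply Lemma A.2 with $t_i=\widehat f_y(x_i^+,1)-\widehat f_y(x_i^-,1)$, with $P_0$ the average of the $P_\sigma$, and with $\beta=\ln2$. It gives $n=\Omega(M)$. Since $M$ is arbitrary, $\mathcal H$ is not fairly learnable. ∎
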